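# Local Clustering in Contextual Bandits: Near-Optimal Termination Time for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a linear contextual bandit needs to output certified clusters of similar users. The LOCB algorithm of Ban and He returns clusters of diameter below $\gamma$ after $\tilde O(n\sigma^2 d/(\lambda\gamma^2))$ rounds. Here $n$ is the number of users, $d$ the dimension, $\sigma^2$ the noise variance, and $\lambda$ the least eigenvalue of the contexts' second-moment matrix. We show that, for noise bounded away from zero and for every context distribution, the optimal number of rounds is $n\sigma^2/(\Phi\gamma^2)$ up to logarithmic factors, where $\Phi\ge\lambda/\sqrt d$ is an explicit design criterion. This saves a factor of at least $\sqrt d$, and at least $d$ on fixed arm sets. The lower bound holds against all adaptive learners. Not knowing the distribution costs an additive term independent of $n$ and $\gamma$. A polynomial-time variant attains the optimal worst-case rate $\tilde O(n\sigma^2\sqrt d/(\lambda\gamma^2))$ and also improves LOCB's regret bound.

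## 1 Introduction

Recommender systems serve many users whose tastes are unknown but related. In the linear contextual bandit model, each user has a hidden preference vector, and each recommendation reveals one noisy linear measurement of it. Finding users with close vectors lets the system pool their feedback or recommend them to one another.

A line of work beginning with CLUB [9, 16, 17] clusters users online, assuming that they form well-separated groups with identical parameters. Ban and He [6] removed this assumption. Their algorithm, LOCB, maintains a cluster around each of several seed users and stops once it can certify that every cluster has diameter below $\gamma$. Their Theorems 5.1 and 5.2 state that the output is correct and is produced within

$$\tilde O\Big(\frac{n\sigma^2 d}{\lambda\gamma^2}\Big) \tag{1}$$

rounds, up to terms that do not involve $\sigma$. The later algorithm UniCLUB [17] has the same leading clustering cost.

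Two questions remain. First, (1) is the cost of estimating every user's vector, although the task only asks which vectors are close. Second, (1) sees the contexts only through $d$ and $\lambda$, so it ignores the learner's freedom to choose among the offered arms. We address both by determining the termination time for each context distribution separately. It is governed by

$$\Phi=\min_{\Gamma\succeq0,\ \operatorname{tr}\Gamma=1}\ \sup_{\pi}\ \big\|\Gamma^{1/2}V_\pi\Gamma^{1/2}\big\|_F, \tag{2}$$

where $V_\pi$ is the second-moment matrix of the arm chosen by a policy $\pi$. Our contributions are as follows.

1. **Algorithm.** We propose LOCT (LOcal Clustering by Testing). It gives LOCB's correctness guarantee after $\tilde O(n(1+\sigma^2)/(\Phi\gamma^2))$ rounds, plus a design cost independent of $n$ and $\gamma$.
2. **Lower bound.** For every context distribution, every learner needs $\Omega(n\sigma^2/(\Phi\gamma^2))$ rounds when there are at least $d$ seeds. With any number of seeds the bound loses only a factor $\log(2k)$, where $k$ is the number of arms.
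3. **Consequences in the model of [6].** The worst-case termination time is $\tilde\Theta(n\sigma^2\sqrt d/(\lambda\gamma^2))$ whenever $k\le e^{\sqrt d}$. A polynomial-time variant attains it and improves each term of LOCB's regret bound.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 states the guarantees, and Section 6 evaluates $\Phi$ on examples. All proofs are in the appendix.

## 2 Related Work

Online clustering of bandits [9, 16, 17] mainly targets regret under a separation assumption. Fixed-confidence clustering has been studied for other kinds of feedback. Thuot et al. [20] obtain optimal budgets when a whole noisy vector is observed. Graf, Thuot and Verzelen [11] treat two groups when one chosen coordinate is observed. Both works assume an exact partition, whereas here the user vectors are arbitrary.

That testing can cost $\sqrt d$ where estimation costs $d$ is classical [7]. Split-sample estimates of squared distances are used for clustering in [13, 20], and we use them too. Larger savings are known for special action sets. A difference of norm $\gamma$ can be detected with $\tilde O(d/\gamma^2)$ coordinate measurements [11]. Maiti, Xu and Jamieson [18] estimate a norm at this cost when the whole unit ball is available. Criterion (2) accounts for these rates and covers every distribution of arm sets.

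Several other ideas are borrowed. Spending equal effort at geometrically spaced precisions is Levin's work-investment strategy [10], and it also underlies precision sampling [4]. Our duality step follows the equivalence theorems of optimal design [12]. Frobenius norms of information matrices appear in lower bounds for distribution testing with shared randomness [2], where interaction can change the rate [3]. Comparing equal with independent random parameters is the lower-bound construction of [5].

To our knowledge, the new parts are the characterization by (2), the test built from its saddle point, and the lower bound showing that reward-adaptive arm selection cannot do substantially better.

## 3 Problem Definition

There are $n\ge2$ users, $N=\{1,\dots,n\}$, with unknown vectors $\theta_i\in\mathbb R^d$, where $d\ge2$ and $\|\theta_i\|\le1$. In round $t$, a uniformly random user $i_t$ arrives together with a *menu* $X_t=(x_{1,t},\dots,x_{k,t})\sim\mathcal D$ of vectors of norm at most one. The learner picks $x_t\in X_t$ and observes

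$$r_t=\theta_{i_t}^\top x_t+\eta_t,\qquad \eta_t\sim\mathsf N(0,\sigma^2).$$

Users, menus and noises are independent of each other and across rounds. The arms within a menu may be dependent. The learner is given $\sigma$, a threshold $\gamma\in(0,1]$, a confidence $\delta\in(0,1/4]$, and a nonempty seed set $S\subseteq N$.

Let $\Sigma=\frac1k\sum_a\mathbb E[x_ax_a^\top]$ and assume $\lambda:=\lambda_{\min}(\Sigma)>0$. The model analyzed in [6] is the case of $k$ i.i.d. unit vectors.

**Definition 3.1 ([6]).** A set of users is a *$\gamma$-cluster* if $\|\theta_i-\theta_j\|<\gamma$ for all its members $i,j$.

**Definition 3.2.** A learner *detects $\gamma$-clusters in $T$ rounds* if, for all $\theta_1,\dots,\theta_n$, the following holds with probability at least $1-\delta$. It stops by round $T$ and outputs, for each $s\in S$, a $\gamma$-cluster $\mathcal N_s$ containing every $i$ with $\theta_i=\theta_s$.

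The containment requirement rules out the trivial answer $\mathcal N_s=\{s\}$. LOCB meets it whenever its confidence balls are valid. Our lower bound needs only this weak requirement, while our algorithms also retain nearby users.

A *policy* $\pi$ is a possibly randomized rule that selects an arm $x_\pi$ from a menu. Put $V_\pi=\mathbb E[x_\pi x_\pi^\top]$, $\mathcal S=\{\Gamma\succeq0:\operatorname{tr}\Gamma=1\}$, and

$$F(\Gamma,V)=\|\Gamma^{1/2}V\Gamma^{1/2}\|_F=\|V^{1/2}\Gamma V^{1/2}\|_F=\sqrt{\operatorname{tr}(\Gamma V\Gamma V)}.$$

On matrices between $0$ and $I$, the function $F$ is convex and 1-Lipschitz in each argument for the Frobenius norm. Hence the minimum in (2) is attained.

The regret is $\mathbf R_T=\mathbb E\sum_{t\le T}(\max_{x\in X_t}\theta_{i_t}^\top x-\theta_{i_t}^\top x_t)$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letters $c,C$ denote positive universal constants.

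## 4 LOCT: Local Clustering by Testing

The Design module decides how users will be measured. The Clustering module makes these measurements and compares each user with each seed. The Pulling module then uses the clusters for recommendation.

### 4.1 Design Module

A *plan* consists of a number $\phi>0$, a matrix $\Gamma\in\mathcal S$, and a finitely supported distribution $p$ over policies such that

$$F(\Gamma,V_\pi)\le2\phi\ \text{ on the support of }p,\qquad M:=\phi^{-2}\,\mathbb E_{\pi\sim p}[V_\pi\Gamma V_\pi]\succeq I. \tag{3}$$

The first condition limits the noise of each measurement. The second says that, on average, every direction is measured. It implies $\phi\le1$. Write $\|\Delta\|_M^2=\Delta^\top M\Delta$.

For a symmetric matrix $B$, let $\pi_B$ select the first arm maximizing $x^\top Bx$, and write $V_B=V_{\pi_B}$. For $\tau=1,2,4,\dots$, the module does the following.

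1. Let $\hat V_B$ be the empirical version of $V_B$ on the first $\tau$ menus. It takes finitely many values $\hat V_j$. Choose one policy $\pi_j$ of the form $\pi_B$ for each value.
2. Compute a saddle point $(\Gamma,p)$ of $\hat\Phi^2=\min_{\Gamma\in\mathcal S}\max_p\sum_jp_jF(\Gamma,\hat V_j)^2$.
3. Put $e_\tau=8d\sqrt{\log(6k\tau/\delta)/\tau}$. If $\hat\Phi\ge3e_\tau$, return $(\hat\Phi-e_\tau,\Gamma,p)$.

No rewards are used, so arms may be pulled arbitrarily meanwhile. If $\mathcal D$ is known, the menus can be simulated and the module takes no rounds.

### 4.2 Clustering Module

Given a plan, set

$$\nu=1+\sigma^2,\qquad J=\lceil\log_2(32/\phi)\rceil,\qquad R=\lceil10\log(3n^2/\delta)\rceil.$$

For each level $\ell=0,\dots,J$, set

$$u_\ell=2^\ell\phi\gamma^2/80,\qquad b_\ell=\lceil10^4\nu/u_\ell\rceil,\qquad q_\ell=5(\ell+1).$$

1. At each level $\ell$, create $2^\ell R$ *probes*. Each probe draws its own policy independently from $p$.
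2. Every user goes through the same list of probes during successive visits. A probe at level $\ell$ consists of $q_\ell$ *trials*, and a trial consists of $2b_\ell$ visits served by the probe's policy.
3. In a trial, let $v_i$ and $v_i'$ be the averages of $r_tx_t$ over the first and last $b_\ell$ visits of user $i$. For each seed $s$, compute
$$D_{is}=(v_i-v_s)^\top\Gamma(v_i'-v_s')/\phi .$$
4. A probe at level $\ell$ raises an *alarm* for $(i,s)$ if $D_{is}>9u_\ell/8$ in more than half of its trials.
5. When all users have finished, output $\mathcal N_s=\{i:(i,s)\text{ has fewer than }12R\text{ alarms}\}$. Users who finish early are served arbitrarily.

The few long probes find differences spread over many policies. The many short probes find differences concentrated on rare policies.

**A polynomial-time variant.** We do not know how to run the Design module in polynomial time for general $\mathcal D$. The variant LOCT-LS needs no plan and pulls arms uniformly at random. Let $G_i=\sum_{t:i_t=i}x_tx_t^\top$, let $\hat\theta_i$ be the ordinary least-squares estimate, and put $L=\log(8n^2/\delta)$. The variant stops as soon as every $G_i$ is invertible and satisfies

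$$\sigma^2\big(\sqrt L\,\|G_i^{-1}\|_F+L\|G_i^{-1}\|\big)\le\gamma^2/500. \tag{4}$$

It then outputs

$$\mathcal N_s=\big\{i:\ \|\hat\theta_i-\hat\theta_s\|^2-\sigma^2\operatorname{tr}(G_i^{-1}+G_s^{-1})\le\gamma^2/8\big\}.$$

### 4.3 Pulling Module

For regret minimization, take $S=N$. After clustering stops, repeatedly pick an unassigned user $s$ and form a group from the unassigned members of $\mathcal N_s$. Run a fresh copy of OFUL [1] for each group, ignoring the identities of users within the group.

## 5 Theoretical Analysis

We begin with the quality of the clusters.

**Theorem 5.1 (Correctness).** *Given any plan, with probability at least $1-\delta/3$ the Clustering module outputs sets satisfying*

$$\{i:\|\theta_i-\theta_s\|_M\le\gamma/4\}\ \subseteq\ \mathcal N_s\ \subseteq\ \{i:\|\theta_i-\theta_s\|<\gamma/2\}$$

*for all $s\in S$. In particular, every $\mathcal N_s$ is a $\gamma$-cluster.*

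The termination time depends on $\phi$, which the next lemma controls.

**Lemma 5.2.** *With probability at least $1-\delta/3$, the Design module returns a plan with $\Phi/2\le\phi\le\Phi$ after at most $T_0=C\frac{d^2}{\Phi^2}\log\frac{kd}{\Phi\delta}$ menus.*

**Theorem 5.3 (Termination).** *For every $\mathcal D$, LOCT detects $\gamma$-clusters in*

$$C\,\frac{n(1+\sigma^2)}{\Phi\gamma^2}\,\log^2\!\Big(\frac2\Phi\Big)\log\frac n\delta+T_0$$

*rounds without knowing $\mathcal D$. If $\mathcal D$ is known, the term $T_0$ is absent.*

The leading term is necessary for each individual distribution.

**Theorem 5.4 (Lower bound).** *Fix any $\mathcal D$. Suppose that a learner, possibly adaptive and knowing $\mathcal D$, detects $\gamma$-clusters in $T$ rounds.*

*(a) If $|S|\ge d$ and $\gamma\le c\min\{\sigma,1/\sqrt{\log d}\}$, then $T\ge c\,\dfrac{n\sigma^2}{\Phi\gamma^2}$.*

*(b) For any nonempty $S$, if $\gamma\le c\min\{\sigma,1\}$, then $T\ge c\,\dfrac{n\sigma^2}{\Phi\gamma^2\log(2k)}$.*

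For $\sigma$ bounded away from zero, these two theorems determine the optimal termination time up to logarithms. If $\mathcal D$ is unknown, the same conclusion holds once $n\ge d^2\gamma^2/\Phi$.

Next we turn to the efficient variant. Up to a constant, its bound is never larger than the full bound of [6, Theorem 5.2] together with that theorem's warm-up requirement.

**Theorem 5.5.** *With probability at least $1-\delta$, the output of LOCT-LS satisfies the inclusions of Theorem 5.1 with $M=I$, and the algorithm stops by round*

$$T_{\rm LS}=\Big\lceil\frac n\lambda\max\Big\{8\log\frac{2nd}\delta,\ \frac{1000\,\sigma^2}{\gamma^2}\big(\sqrt{dL}+L\big)\Big\}\Big\rceil .$$

Finally, we record the consequence for regret.

**Theorem 5.6 (Regret).** *Let $m\le n$ be the least number of $(\gamma/4)$-clusters covering $N$. For $T\ge4$ and $\delta=1/T$, LOCT-LS followed by the Pulling module satisfies*

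$$\mathbf R_T\le 2T_{\rm LS}+C(1+\sigma)\,d\sqrt{mT}\log T+\gamma T/2 .$$

The corresponding terms in [6, Theorem 5.3] are $\tilde O(\sqrt d)$ times the termination time (1), then $\tilde O(d\sqrt{nT})$, and $\gamma$ per remaining round. So the first term shrinks by a factor of about $d$, and the number of users in the second is replaced by the number of clusters. We do not claim that this regret bound is optimal.

## 6 Examples

**Proposition 6.1.**

1. *Always $\lambda/\sqrt d\le1/\|\Sigma^{-1}\|_F\le\Phi\le1/d$.*
2. *For every $\lambda\le1/d$ and $k\le e^{\sqrt d}$, some distribution of $k$ i.i.d. unit arms has least eigenvalue $\lambda$ and $\Phi\le C\lambda/\sqrt d$.*
3. *If $k\le d$ arms are drawn i.i.d. uniformly from the signed standard basis, then $\lambda=1/d$ and $\Phi=\Theta(\lambda\sqrt{k/d})$.*
4. *For a fixed menu, $\Phi=\lambda_*:=\max_p\lambda_{\min}(\sum_ap_ax_ax_a^\top)\ge\lambda$.*
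5. *If $\mathcal D$ is invariant under signed permutations of the coordinates, there is a plan with $\phi\ge\Phi/2$ and $M=I$.*

The table lists termination times in units of $n\sigma^2/(\lambda\gamma^2)$, ignoring logarithms.

| Arms | Bound (1) | Optimal time |
|---|---|---|
| Arbitrary $\mathcal D$ | $d$ | $\lambda/\Phi\le\sqrt d$ |
| Worst i.i.d. distribution, $k\le e^{\sqrt d}$ | $d$ | $\sqrt d$ |
| $k\le d$ random signed basis vectors | $d$ | $\sqrt{d/k}$ |
| Any fixed menu | $d$ | $\lambda/\lambda_*\le1$ |

## 7 Conclusion

The time needed to certify $\gamma$-clusters is governed, for every context distribution, by the criterion $\Phi$. Up to logarithms, it is smaller than LOCB's bound by a factor of at least $\sqrt d$. Three questions remain open: computing a near-optimal plan efficiently, characterizing each distribution when the noise is very small, and finding the optimal time when a Euclidean ball, rather than the ellipsoid of Theorem 5.1, must be retained under an arbitrary distribution.

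## Appendix

### A.1 Proof of Theorem 5.1

Give each user an independent stream of menus and noises, consumed one entry per visit. Different users and different trials then use independent data. A seed raises no alarm against itself, so fix $i\ne s$ and put

$$\Delta=\theta_i-\theta_s,\qquad \alpha(\pi)=\Delta^\top V_\pi\Gamma V_\pi\Delta/\phi .$$

By (3) and $V_\pi\preceq I$,

$$0\le\alpha(\pi)\le2\|\Delta\|^2,\qquad \mathbb E_p\,\alpha=\phi\|\Delta\|_M^2\ge\phi\|\Delta\|^2. \tag{5}$$

**One trial.** Condition on the probe's policy, and abbreviate $V=V_\pi$, $\alpha=\alpha(\pi)$, $b=b_\ell$, $u=u_\ell$. We have $\mathbb Ev_i=V\theta_i$ and $\operatorname{Cov}(v_i)\preceq\mathbb E[r^2xx^\top]/b\preceq\nu V/b$. Therefore $\phi D_{is}=\langle w+\xi,w+\xi'\rangle$, where $w=\Gamma^{1/2}V\Delta$ and $\xi,\xi'$ are independent and centered. Their common covariance $H$ satisfies

$$H\preceq(2\nu/b)\,\Gamma^{1/2}V\Gamma^{1/2},\qquad\text{so}\qquad\|H\|\le\|H\|_F\le4\nu\phi/b.$$

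Since $\|w\|^2=\phi\alpha$, we get $\mathbb ED_{is}=\alpha$ and

$$\operatorname{Var}D_{is}=\frac{2w^\top Hw+\|H\|_F^2}{\phi^2}\le\frac{8\nu\alpha}b+\frac{16\nu^2}{b^2}\le10^{-3}\max\{\alpha,u\}^2 .$$

If $\alpha\le u$ or $\alpha\ge5u/4$, the threshold $9u/8$ is at distance at least $\max\{\alpha,u\}/10$ from $\alpha$. By Chebyshev's inequality, the trial then falls on the wrong side with probability at most $1/10$.

**One probe.** In these two cases, Hoeffding's inequality bounds the probability that at least half of the trials are wrong by $e^{-0.32q_\ell}\le4^{-\ell-1}$. Averaging over the policy gives

$$p(\alpha\ge5u_\ell/4)-4^{-\ell-1}\ \le\ \mathbb P(\text{alarm})\ \le\ p(\alpha\ge u_\ell)+4^{-\ell-1}. \tag{6}$$

**All probes.** Let $Z$ be the number of alarms. It is a sum of independent Bernoulli variables. Put $g(y)=\sum_{\ell=0}^J2^\ell\mathbf 1\{y\ge2^\ell\}$. Then $g(y)\le2y$ for all $y\ge0$, and $g(y)\ge y-1$ for $0\le y\le2^J$. Also $\sum_\ell2^\ell4^{-\ell-1}\le1/2$.

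If $\|\Delta\|_M\le\gamma/4$, then (5) and (6) give

$$\mathbb EZ/R\le2\,\mathbb E_p\alpha/u_0+1/2\le10.5.$$

Bernstein's inequality yields $\mathbb P(Z\ge12R)\le\exp(-2.25R/22)\le e^{-R/10}$.

If $\|\Delta\|\ge\gamma/2$, put $\alpha'=\alpha\gamma^2/(4\|\Delta\|^2)\le\alpha$ and $y=4\alpha'/(5u_0)$. By (5), $y\le32/\phi\le2^J$ and $\mathbb E_p\,y\ge16$. Hence

$$\mathbb EZ/R\ge\mathbb E_p\,g(y)-1/2\ge14.5.$$

Chernoff's bound yields $\mathbb P(Z<12R)\le\exp(-6.25R/29)\le e^{-R/10}$.

A union bound over at most $n^2$ pairs proves both inclusions. The triangle inequality shows that $\mathcal N_s$ is a $\gamma$-cluster. ∎

### A.2 Proof of Lemma 5.2

**Uniform deviation.** On $\tau$ fixed menus, the choices of $\pi_B$ are determined by the signs of $h=\tau\binom k2$ linear functions of $B$. In dimension at most $d^2$, such functions have at most

$$\sum_{j\le d^2}2^j\binom hj\le(2h+1)^{d^2}\le(2\tau k^2)^{d^2}$$

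sign patterns, zeros included.

Fix a pattern, with chosen arms $x_t$, and let $\epsilon_t$ be independent uniform signs. The variable $\|\sum_t\epsilon_tx_tx_t^\top\|_F$ has mean at most $\sqrt\tau$. By bounded differences it is sub-Gaussian with variance proxy $\tau$. Symmetrization and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\sup_B\|\hat V_B-V_B\|_F\le\frac2{\sqrt\tau}\Big(1+d\sqrt{2\log(2\tau k^2)}\Big).$$

Changing one menu changes the supremum by at most $2/\tau$. By McDiarmid's inequality, the supremum exceeds $e_\tau$ with probability at most $\delta/(6\tau)$. So with probability at least $1-\delta/3$ it is at most $e_\tau$ for every dyadic $\tau$. We work on this event.

**Value.** Given $\Gamma$ and $\pi$, there is a symmetric $A$ with $\|A\|_F\le1$ such that $F(\Gamma,V_\pi)=\langle B,V_\pi\rangle$ for $B=\Gamma^{1/2}A\Gamma^{1/2}$. Then

$$F(\Gamma,V_\pi)\le\langle B,V_B\rangle\le F(\Gamma,V_B).$$

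Thus the policies $\pi_B$ suffice in (2), and the Lipschitz property gives $|\hat\Phi-\Phi|\le e_\tau$. The module stops at the latest when $e_\tau\le\Phi/4$, which happens by $\tau=T_0$. When it stops, $\hat\Phi\ge3e_\tau$, so

$$\phi\le\Phi\le\hat\Phi+e_\tau\le2\phi .$$

Moreover, $F(\Gamma,V_{\pi_j})\le\hat\Phi+e_\tau\le2\phi$ for every $j$. This is the first condition in (3).

**Duality.** The payoff in Step 2 is convex in $\Gamma$ and linear in $p$, so a saddle point exists. At that point, $\Gamma$ minimizes $\sum_jp_j\operatorname{tr}(\Gamma\hat V_j\Gamma\hat V_j)$ over $\mathcal S$. The gradient is $2Q$, where $Q=\sum_jp_j\hat V_j\Gamma\hat V_j$.

First-order optimality gives $\langle Q,uu^\top-\Gamma\rangle\ge0$ for every unit vector $u$. Since $\langle Q,\Gamma\rangle=\hat\Phi^2$, this means $Q\succeq\hat\Phi^2I$. By the triangle inequality in $L^2(p)$,

$$\Big(\sum_jp_j\|\Gamma^{1/2}V_{\pi_j}u\|^2\Big)^{1/2}\ge(u^\top Qu)^{1/2}-e_\tau\ge\phi.$$

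This is the second condition in (3). ∎

### A.3 Proof of Theorem 5.3

Condition on the event of Lemma 5.2. Since $u_J\le1\le\nu$, we have $b_\ell\le2\cdot10^4\nu/u_\ell$. Each user therefore needs

$$K=\sum_{\ell=0}^J2^\ell R\,q_\ell\cdot2b_\ell\le\frac{C\nu RJ^2}{\phi\gamma^2}$$

visits. In $2nK$ rounds, a given user receives fewer than $K$ visits with probability at most $e^{-K/4}\le\delta/(3n)$, because $K\ge R$. Combining this with Theorem 5.1 and $\phi\ge\Phi/2$ proves the claim. ∎

### A.4 Proof of Theorem 5.4

We need a maximal inequality, proved by the truncation argument of Lenglart [15].

**Lemma A.1.** *Let $\xi_1,\dots,\xi_T$ be adapted to a filtration, each standard normal given the past. Let $H_{a,t}$, $a\le k$, be bounded and predictable. Put $Y_a=\sum_tH_{a,t}\xi_t$ and $Q=\max_a\sum_tH_{a,t}^2$. Then $\mathbb E\max_aY_a^2\le C\log(2k)\,\mathbb EQ$.*

*Proof.* For a continuous martingale $Y$ starting at zero and $q\ge1$, the Burkholder–Davis–Gundy inequality with the constant of [8] states that $\mathbb E|Y|^{2q}\le(8q)^q\,\mathbb E\langle Y\rangle^q$. It applies to our sums after interpolating the $\xi_t$ by independent Brownian bridges.

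Take $q=2+\log k$ and $v>0$. Multiply $H_{a,t}$ by the predictable indicator of $\max_{a'}\sum_{t'\le t}H_{a',t'}^2\le v$. The resulting martingales have quadratic variation at most $\min\{Q,v\}$, and they equal $Y_a$ on $\{Q\le v\}$. Markov's inequality, a union bound and $ke^{-q}\le1$ give

$$\mathbb P\big(\max_aY_a^2>8eqv\big)\le\mathbb P(Q>v)+\mathbb E\min\{Q/v,1\}^q .$$

Integrating over $v$ gives $\mathbb E\max_aY_a^2\le8eq\,(1+\tfrac q{q-1})\,\mathbb EQ$. ∎

**Step 1: reduction to testing.** In case (a), let $U$ be a set of $d$ seeds. In case (b), let $U$ consist of one seed and one other user. Let $\Gamma$ attain the minimum in (2), and put $\rho=12\gamma$. For small $c$ we have $\rho\le\sigma$.

Set $\theta_i=\rho\Gamma^{1/2}g_i$, with $g_i=0$ outside $U$. Under the law $P$, the vectors $g_i$, $i\in U$, are independent $\mathsf N(0,I)$. Under $P_{ij}$, the same holds except that $g_j=g_i$. We regard these as laws of the $T$-round transcript, which includes the learner's internal randomness. A learner that stops early continues to pull arbitrarily.

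Let $Y=\|\Gamma^{1/2}g\|^2$ for $g\sim\mathsf N(0,I)$. It is a convex combination of independent $\chi_1^2$ variables, so

$$\mathbb Ee^{Y/4}\le\sqrt2,\qquad \mathbb Ee^{-tY}\le(1+2t)^{-1/2}\quad(t\ge0).$$

By the first bound, under each of our laws some $\theta_i$ leaves the unit ball with probability at most $\sqrt2|U|e^{-1/(4\rho^2)}\le0.05$, for small $c$. The second bound with $t=1/(2y)$ gives $\mathbb P(Y\le y)\le\sqrt{ey}$. Hence $P(\|\theta_i-\theta_j\|<\gamma)\le\sqrt{e/288}<0.1$ for distinct $i,j\in U$.

Take such a pair with $i$ a seed. The event that the learner stops by round $T$ with $j\in\mathcal N_i$ has probability at least $0.7$ under $P_{ij}$ and at most $0.4$ under $P$. By Pinsker's inequality,

$$\mathrm{KL}(P\|P_{ij})\ge0.18\quad\text{for every pair in }U. \tag{7}$$

Put $\psi=\rho^2\Phi/\sigma^2$ and $\varepsilon=T\psi/n$. We must bound $\varepsilon$ from below, so we may assume $\varepsilon\le1$. All expectations below are under $P$.

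**Step 2: the size of the design.** Put $z_t=(\rho/\sigma)\Gamma^{1/2}x_t$ and $y_t=r_t/\sigma$, so that $y_t$ is $z_t^\top g_{i_t}$ plus standard normal noise. Let $\mathbb E_t$ condition on the first $t-1$ rounds and on $i_t$. Under this conditioning, the learner applies a policy to a fresh menu. Therefore

$$\|\mathbb E_tz_tz_t^\top\|_F\le\psi,\qquad\mathbb E_t\|z_t\|^2\le\sqrt d\,\psi,\qquad\mathbb E_t\|z_t\|^4\le\psi. \tag{8}$$

For the last bound, $(x^\top\Gamma x)^2\le x^\top\Gamma^2x$ and $\rho\le\sigma$ give $\|z_t\|^4\le\langle\Gamma,z_tz_t^\top\rangle$, and $\|\Gamma\|_F\le1$.

For $A\subseteq U$, let $W_A=\sum_{t\le T:\,i_t\in A}z_tz_t^\top$, and write $W_i=W_{\{i\}}$. Decompose $W_A$ into its predictable and martingale parts with respect to completed rounds. By (8), the predictable part has Frobenius norm at most $|A|\varepsilon$. The martingale part has expected squared Frobenius norm at most $|A|\varepsilon$. So

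$$\big(\mathbb E\|W_A\|_F^2\big)^{1/2}\le|A|\varepsilon+\sqrt{|A|\varepsilon}\le2|A|\sqrt\varepsilon. \tag{9}$$

**Step 3: the likelihood ratio.** Let $f_i=\sum_{t:i_t=i}y_tz_t$, $A_i=I+W_i$, and $\mu_i=A_i^{-1}f_i$. Given the $g_i$, the density of the transcript relative to the all-zero instance is

$$\prod_{i\in U}\exp\big(f_i^\top g_i-\tfrac12g_i^\top W_ig_i\big).$$

This holds for adaptive learners because the factors describing arm selection cancel. Under $P$, the posteriors are therefore independent with laws $\mathsf N(\mu_i,A_i^{-1})$. Gaussian integration gives, with $A_{ij}=I+W_i+W_j$,

$$2\log\frac{dP_{ij}}{dP}=\log\frac{\det A_i\det A_j}{\det A_{ij}}+(f_i+f_j)^\top A_{ij}^{-1}(f_i+f_j)-\mu_i^\top A_i\mu_i-\mu_j^\top A_j\mu_j .$$

The determinant term is nonnegative, since $\det A_{ij}/\det A_i=\det(I+W_j^{1/2}A_i^{-1}W_j^{1/2})\le\det A_j$. For the next term, use $f^\top A^{-1}f\ge2f^\top u-u^\top Au$ with $u=\mu_i+\mu_j$. Substituting $f_i=A_i\mu_i$ and $f_j=A_j\mu_j$ and expanding yields

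$$2\log\frac{dP_{ij}}{dP}\ge2\mu_i^\top\mu_j-\mu_i^\top W_j\mu_i-\mu_j^\top W_i\mu_j .$$

By posterior independence, $\mathbb E\mu_i^\top\mu_j=\mathbb Eg_i^\top g_j=0$. Hence

$$\mathrm{KL}(P\|P_{ij})\le\tfrac12\,\mathbb E\big[\mu_i^\top W_j\mu_i+\mu_j^\top W_i\mu_j\big]. \tag{10}$$

**Step 4: posterior updates.** Let $\mu_{i,t}$ and $W_{i,t}$ denote the values after $t$ rounds, and put $C_{i,t}=(I+W_{i,t})^{-1}$. When $i_t=i\in U$, Gaussian conditioning gives

$$\mu_{i,t}=\mu_{i,t-1}+h_t\xi_t,\qquad C_{i,t}=C_{i,t-1}-h_th_t^\top,\qquad h_t=\frac{C_{i,t-1}z_t}{\sqrt{1+z_t^\top C_{i,t-1}z_t}} .$$

Here $\xi_t$ is standard normal given the transcript up to the choice of $x_t$. When $i_t\notin U$, put $h_t=0$ and $\xi_t=y_t$. It follows that

$$\|h_t\|\le\|z_t\|,\qquad\sum_{t'\le t:\,i_{t'}=i}h_{t'}h_{t'}^\top=I-C_{i,t}\preceq W_{i,t},\qquad\mathbb E\|\mu_{i,t}\|^2\le\sqrt d\,\varepsilon. \tag{11}$$

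The last bound uses orthogonality of martingale increments and (8).

**Step 5: case (a).** Let $\Lambda=\sum_{i\in U}\mu_i\mu_i^\top$. Writing $\bar\mu_t=\mu_{i_t,t-1}$ and summing over rounds with $i_t\in U$,

$$\Lambda=\sum_th_th_t^\top+\sum_t\big[\xi_t(\bar\mu_th_t^\top+h_t\bar\mu_t^\top)+(\xi_t^2-1)h_th_t^\top\big].$$

The first sum lies between $0$ and $W_U$. The second is a martingale. By (8) and (11), its expected squared Frobenius norm is at most

$$\mathbb E\sum_{t:\,i_t\in U}\big(4\|\bar\mu_t\|^2\|z_t\|^2+2\|z_t\|^4\big)\le4d^2\varepsilon^2+2d\varepsilon\le9d^2\varepsilon .$$

With (9), this gives $(\mathbb E\|\Lambda\|_F^2)^{1/2}\le5d\sqrt\varepsilon$. Summing (10) over unordered pairs and applying Cauchy–Schwarz,

$$\sum_{\{i,j\}\subseteq U}\mathrm{KL}(P\|P_{ij})\le\tfrac12\mathbb E\langle\Lambda,W_U\rangle\le5d^2\varepsilon .$$

There are at least $d^2/4$ pairs, so (7) gives $\varepsilon\ge0.009$. This proves (a).

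**Step 6: case (b).** Now $U=\{i,j\}$. For a round $t$ with $i_t=j$, split $\mu_i$ into $\mu_{i,t-1}$ and its later increments. Orthogonality and (11) give

$$\mathbb E\,\mu_i^\top W_j\mu_i\le\sum_{t\le T}\mathbb E\big[\mathbf 1\{i_t=j\}(z_t^\top\mu_{i,t-1})^2\big]+\mathbb E\langle W_i,W_j\rangle .$$

The last term is at most $4\varepsilon$ by (9).

Let $\zeta_a=(\rho/\sigma)\Gamma^{1/2}x_{a,t}$. The $t$-th summand is at most $\frac1n\mathbb E\max_a(\zeta_a^\top\mu_{i,t-1})^2$. The menu of round $t$ is independent of the earlier rounds, so we may condition on it and apply Lemma A.1 to those rounds. Using (11),

$$\mathbb E\max_a(\zeta_a^\top\mu_{i,t-1})^2\le C\log(2k)\,\mathbb E\max_a\zeta_a^\top W_{i,t-1}\zeta_a\le C\log(2k)\,\psi\,\mathbb E\|W_i\|_F .$$

The second inequality holds because, for fixed $W_{i,t-1}$, choosing the maximizing arm is a policy. By (9),

$$\mathbb E\,\mu_i^\top W_j\mu_i\le2C\log(2k)\,\varepsilon^{3/2}+4\varepsilon.$$

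The same bound holds with $i$ and $j$ exchanged. Then (7) and (10) give $\varepsilon\ge c/\log(2k)$, which proves (b). ∎

### A.5 Proof of Theorem 5.5

After $t$ rounds, $G_i$ is a sum of $t$ independent positive semidefinite matrices of norm at most one, each with mean $\Sigma/n$. The matrix Chernoff bound [21] states that

$$\mathbb P\big(\lambda_{\min}(G_i)\le t\lambda/(2n)\big)\le d\,e^{-t\lambda/(8n)}.$$

Since $\|G_i^{-1}\|_F\le\sqrt d\,\|G_i^{-1}\|$, condition (4) holds for all users at $t=T_{\rm LS}$ with probability at least $1-\delta/2$.

The users, the arms and the stopping time are independent of the noise, so condition on them. Fix $i\ne s$, and put $\Delta=\theta_i-\theta_s$ and $w=\gamma^2/500$. Then $\hat\theta_i-\hat\theta_s=\Delta+\xi$, where $\xi\sim\mathsf N(0,H)$ and $H=\sigma^2(G_i^{-1}+G_s^{-1})$.

By the Laurent–Massart inequality [14] and the Gaussian tail bound, with probability at least $1-4e^{-L}$,

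$$\big|\|\xi\|^2-\operatorname{tr}H\big|\le2\sqrt L\|H\|_F+2L\|H\|\le4w,$$

$$|2\Delta^\top\xi|\le2\|\Delta\|\sqrt{2L\|H\|}\le\|\Delta\|^2/4+16w .$$

The statistic defining $\mathcal N_s$ is then within $\|\Delta\|^2/4+\gamma^2/25$ of $\|\Delta\|^2$. It is below $\gamma^2/8$ if $\|\Delta\|\le\gamma/4$, and above $\gamma^2/8$ if $\|\Delta\|\ge\gamma/2$. A union bound over pairs costs at most $4n^2e^{-L}=\delta/2$. ∎

### A.6 Proof of Theorem 5.6

Each round has regret at most 2. So the clustering phase and the failure event of Theorem 5.5 together contribute at most $2T_{\rm LS}+2$.

Condition on a successful clustering. The seeds picked by the Pulling module are pairwise more than $\gamma/4$ apart, so there are at most $m$ groups. Condition also on which group is served in each later round. Within a group, the arriving users remain independent and uniform.

Fix a group with seed $s$ and mean parameter $\bar\theta$. Its copy of OFUL ignores user identities. Hence $r_t-\bar\theta^\top x_t$ is centered and $(1+\sigma)$-sub-Gaussian given that copy's history and arm. By [1, Theorem 3] with confidence $T^{-2}$, its expected regret with respect to $\bar\theta$ over $\tau\le T$ rounds is at most $C(1+\sigma)d\sqrt\tau\log T$.

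In each round, the true expected regret exceeds the expected regret with respect to $\bar\theta$ by at most

$$\mathbb E\|\theta_{i_t}-\bar\theta\|\le\big(\mathbb E\|\theta_{i_t}-\theta_s\|^2\big)^{1/2}\le\gamma/2.$$

Summing over groups with Cauchy–Schwarz completes the proof. ∎

### A.7 Proof of Proposition 6.1

**Part 1.** The uniform policy has $V_\pi=\Sigma$, and

$$1=\langle\Sigma^{1/2}\Gamma\Sigma^{1/2},\Sigma^{-1}\rangle\le F(\Gamma,\Sigma)\|\Sigma^{-1}\|_F\le F(\Gamma,\Sigma)\sqrt d/\lambda.$$

Taking $\Gamma=I/d$ gives $\Phi\le1/d$.

**Part 2.** Let each arm be $(\pm\sqrt{1-(d-1)\lambda},\pm\sqrt\lambda,\dots,\pm\sqrt\lambda)$ with independent uniform signs. Let $\Gamma$ be the projection onto the last $d-1$ coordinates, divided by $d-1$. With $\epsilon_a\in\{\pm1\}^{d-1}$ the corresponding sign vectors,

$$\Phi\le\frac\lambda{d-1}\sup_{\|A\|_F\le1}\mathbb E\max_{a\le k}\epsilon_a^\top A\epsilon_a .$$

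For such $A$, we have $\operatorname{tr}A\le\sqrt{d-1}$. The Hanson–Wright inequality [19] gives $\mathbb P(\epsilon_a^\top A\epsilon_a>\operatorname{tr}A+t)\le2e^{-ct}$ for $t\ge1$. The supremum is thus at most $\sqrt{d-1}+C\log(2k)=O(\sqrt d)$.

**Part 4.** By convexity, $\sup_\pi F(\Gamma,V_\pi)=\max_ax_a^\top\Gamma x_a$. By the minimax theorem, the minimum of this over $\mathcal S$ is $\lambda_*$.

**Part 5.** The map $\Gamma\mapsto\sup_\pi F(\Gamma,V_\pi)$ is convex and invariant under conjugation by signed permutations. Averaging shows that $I/d$ minimizes it, so $\Phi=\sup_\pi\|V_\pi\|_F/d$.

Choose $\pi$ with $\phi:=\|V_\pi\|_F/d\ge\Phi/2$. Let $p$ be the law of $\pi$ conjugated by a uniform signed permutation $O$, and take $\Gamma=I/d$. Every policy in the support has $F=\phi$, and $\mathbb E[OV_\pi^2O^\top]/d=\phi^2I$. So $M=I$.

**Part 3.** Each $V_\pi$ is diagonal, with trace one and entries at most $k/d$. Hence $\|V_\pi\|_F\le\sqrt{k/d}$. The policy that picks the smallest coordinate index puts mass at least $1-1/e$ on the first $\lceil d/k\rceil$ coordinates, so it has $\|V_\pi\|_F\ge c\sqrt{k/d}$. The formula for $\Phi$ from Part 5 finishes the proof. ∎
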